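# Storage versus Evaluations in Large-Scale Convex and Pseudoconvex Nondifferentiable Programming subject to Box Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Limited memory bundle methods handle large nonsmooth box constrained problems with little storage, but they tend to need many function evaluations. This paper studies how much of that loss is unavoidable. We consider randomized methods that store $mn$ words, evaluate the objective and a subgradient at points of $[-1,1]^n$, and minimize to accuracy $\varepsilon$ a function that is 1-Lipschitz in the maximum norm. We assume that $\varepsilon$ is small and $n\ge\varepsilon^{-5}$.

For convex functions, the optimal order $n\ln(1/\varepsilon)$ of evaluations is attainable with $m=O(\varepsilon^{-2}\ln(1/\varepsilon))$, independently of $n$. It is not attainable unless $m=\Omega(\varepsilon^{-2}/\ln^4(1/\varepsilon))$. For pseudoconvex functions we determine the whole tradeoff: for all $m$ above an absolute constant, the number of evaluations needed is $n+n/(m\varepsilon^2)$, up to factors polylogarithmic in $1/\varepsilon$. The upper bounds come from a new bundle method which, for fixed $\varepsilon$, uses $O(n\ln^2 n)$ expected arithmetic operations per evaluation.

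**Keywords:** Nonsmooth optimization, bundle methods, limited memory, bound constraints, oracle complexity, lower bounds.

## 1 Introduction

In this paper, we determine how much storage is needed to solve large nonsmooth box constrained problems with the optimal number of function evaluations. The question is prompted by the limited memory bundle method LMBM-B of Karmitsa and Mäkelä [18], which extends [16] to bounds on the variables. LMBM-B evaluates only feasible points and stores a fixed number of vectors. In the experiments of [18] it was much faster than a proximal bundle method with a larger bundle, but it needed more evaluations. It is natural to ask whether a method with $O(n)$ storage and cheap iterations can be as economical in evaluations as a method that remembers everything.

After a scaling of the variables, the problem is

$$
\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & x\in\mathcal F=[-1,1]^n .\end{cases}\tag{1}
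$$

We call $f:\mathbb R^n\to\mathbb R$ *admissible* if $|f(0)|\le1$, $|f(x)-f(x')|\le\|x-x'\|_\infty$ for all $x,x'$, and

$$
f(x')<f(x)\quad\Longrightarrow\quad \xi^T(x'-x)<0\quad\text{for all }\xi\in\partial f(x).\tag{2}
$$

Here $\partial f$ is the Clarke subdifferential [12]. Condition (2) is $f^\circ$-pseudoconvexity [2]. It holds for convex functions, and it makes every KKT point of (1) a global minimizer. We write $f^*$ for the optimal value.

Storage is measured as in [20, 29]. Let $0<\varepsilon\le1/2$, and let a *word* consist of $\omega=\lceil\log_2(n/\varepsilon)\rceil$ bits. A *method with storage $m$*, where $m$ is a positive integer, has a state $\mu_k$ of $mn\omega$ bits. This is the room taken by $m$ vectors. Starting from a fixed state, the method computes

$$
x_k=\psi_k(\mu_k)\in\mathcal F,\qquad \mu_{k+1}=\Psi_k(\mu_k,f(x_k),\xi_k),\qquad k=1,\dots,T,
$$

where $\xi_k\in\partial f(x_k)$. It returns $x_{T+1}=\psi_{T+1}(\mu_{T+1})\in\mathcal F$. The maps $\psi_k,\Psi_k$ are arbitrary measurable maps, and they may depend on a random seed that is not charged to the storage. A finite precision implementation of LMBM-B is a method of this kind.

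Let $T_p(n,\varepsilon,m)$ be the least $T$ for which some such method achieves $f(x_{T+1})\le f^*+\varepsilon$ with probability at least $2/3$, for every admissible $f$ and every selection of subgradients. Define $T_c(n,\varepsilon,m)\le T_p(n,\varepsilon,m)$ in the same way for convex admissible functions.

With unlimited storage and small $\varepsilon$, the complexity is $\Theta(n\ln(1/\varepsilon))$ [24]. The lower bound holds for convex functions and for randomized methods with bounded error [9, Theorem IV.2]. Cutting plane methods attain this order, or come within logarithmic factors of it, but they store about $n^2$ numbers and spend about $n^2$ operations or more per evaluation [4, 17, 31]. The projected subgradient method stores $O(n)$ numbers and needs $O(n/\varepsilon^2)$ evaluations. The guarantees of restricted memory level methods [3] are also of order $\varepsilon^{-2}$, and the experiments in [14] suggest that a bundle helps substantially only when its size is comparable to $n$. Thus on a box, unlike on a Euclidean ball, there is a gap between the two kinds of methods even for fixed $\varepsilon$ and $n\to\infty$.

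Woodworth and Srebro [29] asked for the tradeoff between storage and evaluations on the Euclidean ball. Marsden, Sharan, Sidford and Valiant [20] proved the first nontrivial lower bound. It was strengthened in [7, 11] and most recently by Menart, Nikolov and Shamir [22], who show that nearly quadratic storage is needed for the optimal number of evaluations at accuracy $1/\mathrm{poly}(n)$. For feasibility problems, Blanchard [5] proved that gradient descent is essentially optimal among methods with nearly linear storage; see also [30]. Recursive cutting plane methods [6] give upper bounds at very high accuracy. All these lower bounds need an accuracy that tends to zero with $n$, and they do not give matching bounds for intermediate amounts of storage.

We obtain such bounds for problem (1). Put

$$
\Lambda=\frac1{m\varepsilon^2}.
$$

For sufficiently small $\varepsilon$, all $n\ge\varepsilon^{-5}$, and all $m$ above an absolute constant, we prove that

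$$
c\,n\Big(\ln\frac1\varepsilon+\frac{\Lambda}{\ln(2+\Lambda)}\Big)\le T_p\le C\,n\Big(\ln\frac1\varepsilon+\Lambda\ln^2m\Big),\tag{3}
$$

$$
c\,n\Big(\ln\frac1\varepsilon+\Big(\frac{\Lambda}{\ln(2+\Lambda)}\Big)^{1/3}\Big)\le T_c\le T_p .\tag{4}
$$

Throughout, $c$ and $C$ denote positive absolute constants. The two sides of (3) differ by a factor $O(\ln^3(1/\varepsilon))$, which does not depend on $n$. For both classes, the storage needed for the optimal order of evaluations is therefore $m=\varepsilon^{-2}$, up to powers of $\ln(1/\varepsilon)$. In particular, quadratic storage is not needed on a box. For convex functions and $m$ well below this threshold, our bounds do not match.

The method combines three known devices: random sparsification of vectors in the $\ell_1$ ball [25, 13], evaluation at the mean of a log-concave distribution [4, 28], and the aggregation of bundle methods. Its new element is a test that decides whether a subgradient is aggregated or stored as a sparse cut.

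The lower bound follows [20] in combining a random matrix with Nemirovski's function [23]. It also uses a variant of the wall function of [10], a device brought to storage bounds in [22]. Its new elements are a sparse matrix that couples two blocks of variables, and a packing argument that works at an accuracy independent of $n$.

Section 2 describes the method and Section 3 proves the upper bound. Section 4 proves the lower bounds, and Section 5 concludes. The known inequalities that we use are stated in the Appendix as (A1)–(A5).

## 2 Method

The method treats a new subgradient in one of two ways. If the solution is already well localized in the direction of the subgradient, a long step is safe, and the subgradient is added to an aggregate. Otherwise, even a rough copy of the subgradient cuts off a large part of the region of uncertainty. In that case a sparse random copy is stored in the bundle.

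### 2.1 Model function and projection

The method has one integer parameter $\lambda$ with $1\le\lambda\le1/\varepsilon$. With the absolute integer constant $\kappa\ge1$ of (A1), set

$$
\delta=2^{-13}\kappa^{-2},\qquad s=\lambda^2/\delta^2,\qquad \eta=32\,\delta\varepsilon\lambda^2,\qquad \Gamma=4\delta^{-1}n\ln s,\qquad q=\lceil16/\varepsilon\rceil .
$$

At iteration $k$ we have an aggregate subgradient $\tilde\xi_k$, a diagonal matrix $B_k\succeq I$, and a bundle of pairs $(\hat g_j,b_j)$, $j\in\mathcal J_k$. With $u_+=\max\{u,0\}$, they define the convex model function

$$
U_k(x)=\tilde\xi_k^Tx+\frac12x^TB_kx+\frac{\lambda^2}2\sum_{j\in\mathcal J_k}(\hat g_j^Tx-b_j)_+^2 .
$$

Let $\pi_k$ be the probability distribution on $\mathbb R^n$ with density proportional to $e^{-U_k}$, and let $\bar x_k$ be its mean.

The mean may be infeasible. We therefore evaluate $f$ at a projected point and modify the subgradient accordingly, as in the constraint reductions of online learning [15]. For $x\in\mathcal F$, define

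$$
\mathcal P_x[\xi]_i=\begin{cases}0,&\text{if }x_i=1\text{ and }\xi_i<0,\ \text{ or }\ x_i=-1\text{ and }\xi_i>0,\\ \xi_i,&\text{otherwise.}\end{cases}
$$

The stark projection of [18] deletes every component at an active bound. Here a component is kept if its sign violates the KKT conditions. Each deleted term $\xi_i(x_i'-x_i)$ is nonnegative for $x'\in\mathcal F$, so

$$
\mathcal P_x[\xi]^T(x'-x)\le\xi^T(x'-x)\qquad\text{for all }x'\in\mathcal F.\tag{5}
$$

### 2.2 Algorithm

ALGORITHM 2.1. *(Sparse limited memory bundle method.)*

*Data:* The accuracy $\varepsilon\in(0,1/2]$ and an integer $\lambda\in[1,1/\varepsilon]$.

*Step 0:* (*Initialization.*) Set $\tilde\xi_1=0$, $B_1=I$, $\mathcal J_1=\emptyset$ and $k=1$.

*Step 1:* (*Trial point.*) Find $\hat x_k\in q^{-1}\mathbb Z^n$ with $\|\hat x_k-\bar x_k\|_\infty\le\varepsilon/16$. Let $x_k$ be the componentwise projection of $\hat x_k$ onto $\mathcal F$.

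*Step 2:* (*Evaluation.*) Obtain $f(x_k)$ and $\xi_k\in\partial f(x_k)$. Keep as the record a trial point with the least value of $\lfloor2f(x_k)/\varepsilon\rfloor$ so far. If $\mathcal P_{x_k}[\xi_k]=0$, return $x_k$. Otherwise, normalize $\mathcal P_{x_k}[\xi_k]$ in the $\ell_1$ norm and round each component toward zero to a multiple of $1/(qn)$. Call the result $g_k$.

*Step 3:* (*Test.*) Find $\hat\sigma_k$ within $1/(2\lambda)$ of
$$\sigma_k=\mathbb E_{X\sim\pi_k}|g_k^T(X-\bar x_k)|.$$
If $\hat\sigma_k>3/(2\lambda)$, go to Step 5.

*Step 4:* (*Aggregation.*) Set $\tilde\xi_{k+1}=\tilde\xi_k+\eta g_k$ and $t_k=\varepsilon^2\lambda^2$. Keep the matrix and the bundle. Go to Step 6.

*Step 5:* (*Sparse cut.*) Let $\hat g_k$ be the average of $s$ independent vectors, each equal to $\operatorname{sign}(g_{k,i})e_i$ with probability $|g_{k,i}|$ and to $0$ with the remaining probability. Set $b_k=\hat g_k^Tx_k$, $t_k=1$, and
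$$\mathcal J_{k+1}=\mathcal J_k\cup\{k\},\qquad B_{k+1}=B_k+\delta\operatorname{diag}(|\hat g_{k,i}|),\qquad \tilde\xi_{k+1}=\tilde\xi_k .$$

*Step 6:* (*Stopping criterion.*) If $t_1+\dots+t_k\ge\Gamma$, return the record. Otherwise, increase $k$ by one and go to Step 1.

If the algorithm stops at Step 2, then $x_k$ is a minimizer by (2) and (5). The sampling at Step 5 gives $\|\hat g_k\|_1\le1$, $\mathbb E\hat g_k=g_k$, and

$$
\mathbb E\big((\hat g_k-g_k)^Tu\big)^2\le\frac1s\sum_i|g_{k,i}|u_i^2\qquad\text{for all }u\in\mathbb R^n.\tag{6}
$$

### 2.3 Storage and cost per iteration

LEMMA 2.1. *Algorithm 2.1 makes $O(n\ln(2\lambda)/(\varepsilon^2\lambda^2))$ evaluations, and its state occupies $O(n\lambda^2\ln(2\lambda))$ words.*

PROOF. By Step 6, there are at most $1+\Gamma/(\varepsilon^2\lambda^2)$ iterations and at most $1+\Gamma$ cuts. A cut consists of at most $s$ signed indices and an offset $b_k\in(sq)^{-1}\mathbb Z\cap[-1,1]$. The matrix $B_k$ is determined by the bundle. The aggregate is $\eta/(qn)$ times an integer vector with entries polynomially bounded in $n/\varepsilon$. The trial point, the record with its rounded value, and the counters take $O(n)$ words. $\square$

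Steps 1 and 3 involve no evaluations of $f$, and they can be carried out by sampling. In the next lemma, real arithmetic, elementary functions, rounding, and uniform or Gaussian draws have unit cost.

LEMMA 2.2. *Algorithm 2.1 can be implemented so that, with probability at least $11/12$, Steps 1 and 3 meet their tolerances in all iterations. An iteration takes $O(n\lambda^6\varepsilon^{-2}\ln^2(n/\varepsilon))$ expected operations, and the workspace is $O(n\lambda^2\ln(2\lambda))$ numbers.*

PROOF. Put $L=1+\lambda^2/\delta$. By the Cauchy–Schwarz inequality, $\hat g_j\hat g_j^T\preceq\operatorname{diag}(|\hat g_{j,i}|)$. Hence $B_k\preceq\nabla^2U_k\preceq LB_k$ almost everywhere. In the variables $B_k^{1/2}x$, the function $U_k$ is thus 1-strongly convex with an $L$-Lipschitz gradient. The Gibbs sampler is invariant under diagonal scalings, so (A5) applies to $\pi_k$.

Start the sampler from $\nu_0=N(0,I)$. The function $V(x)=U_k(x)-\|x\|_2^2/2$ satisfies $V(x)\ge\tilde\xi_k^Tx$. Therefore

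$$
\mathrm{KL}(\nu_0\|\pi_k)=\mathbb E_{\nu_0}V+\ln\mathbb E_{\nu_0}e^{-V}\le(\delta+\lambda^2)|\mathcal J_k|+\tfrac12\|\tilde\xi_k\|_2^2,
$$

which is polynomially bounded in $n/\varepsilon$. By (A5) and Pinsker's inequality, $O(Ln\ln(n/\varepsilon))$ Gibbs steps give a sample within any prescribed power of $\varepsilon/n$ of $\pi_k$ in total variation.

By (A2), an average over $O(\varepsilon^{-2}\ln(n/\varepsilon))$ independent samples estimates the mean of a Euclidean 1-Lipschitz function within $\varepsilon/32$. The failure probability is again any prescribed power of $\varepsilon/n$. For Step 1, estimate the means of the coordinates and round them. For Step 3, first find an estimate $a$ of the mean of $g_k^TX$, and then estimate the mean of $|g_k^TX-a|$. Only running sums need to be kept. A union bound over the iterations gives the probability $11/12$.

It remains to bound the cost of a Gibbs step. We maintain the residuals $\hat g_j^Tx-b_j$ and, for each coordinate $i$, a list of the $n_i$ cuts that involve it. As a function of $x_i$, the model is piecewise quadratic with at most $n_i$ breakpoints, and its second derivative lies in $[(B_k)_{ii},L(B_k)_{ii}]$. Its minimizer is found by median search in $O(1+n_i)$ operations. Rejection sampling from the Gaussian with this center and variance $1/(B_k)_{ii}$ accepts with probability at least $L^{-1/2}$, and each trial costs $O(1+n_i)$. The average of $n_i$ over $i$ is at most $s(1+\Gamma)/n=O(\lambda^2\ln(2\lambda))$. So a Gibbs step costs $O(\lambda^4)$ in expectation. Multiplying by the number of steps and the number of samples gives the stated bound, which dominates the cost of the other steps of the algorithm. $\square$

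## 3 Convergence Analysis

In this section $f$ is admissible and $x^*$ solves (1). We put

$$
x^\circ=(1-\varepsilon/4)x^*,\qquad \nu=N(x^\circ,s^{-1}I),\qquad \Phi_k=\mathrm{KL}(\nu\|\pi_k)\ge0 .
$$

Since $\pi_1=N(0,I)$, we have $\Phi_1\le\frac n2(1+\ln s)\le n\ln s$. If $U_{k+1}-U_k$ equals a function $\ell$ up to an additive constant, then

$$
\Phi_{k+1}-\Phi_k=\mathbb E_\nu\ell+\ln\mathbb E_{\pi_k}e^{-\ell}.\tag{7}
$$

Call iteration $k$ *regular* if $f(x_k)>f^*+\varepsilon/2$ and Steps 1 and 3 meet their tolerances. We show that each regular iteration decreases $\Phi_k$ by at least $\delta t_k$ in expectation.

LEMMA 3.1. *In a regular iteration,*

$$
g_k^T(x^\circ-x_k)\le-\varepsilon/8 .\tag{8}
$$

*Moreover, for $u=g_k$ and for every possible value $u$ of $\hat g_k$,*

$$
u^T(x-x_k)\ge u^T(x-\bar x_k)-\varepsilon/16\qquad\text{for all }x\in\mathbb R^n.\tag{9}
$$

PROOF. Let $g$ be the normalized vector at Step 2 before rounding, and let $x'=x^\circ+(\varepsilon/4)\operatorname{sign}(g)$. Then $x'\in\mathcal F$ and $\|x'-x^*\|_\infty\le\varepsilon/2$, so $f(x')<f(x_k)$. By (2) and (5), $g^T(x'-x_k)<0$, that is, $g^T(x^\circ-x_k)<-\varepsilon/4$. Since $\|g-g_k\|_1\le\varepsilon/16$ and $\|x^\circ-x_k\|_\infty\le2$, we obtain (8).

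If $\hat x_{k,i}>1$, then $x_{k,i}=1$, and hence $u_i\ge0$ by the definition of $\mathcal P_{x_k}$. Similarly, $u_i\le0$ if $\hat x_{k,i}<-1$. Thus $u^T(\hat x_k-x_k)\ge0$. Together with $|u^T(\bar x_k-\hat x_k)|\le\varepsilon/16$, this gives (9). $\square$

In the next two proofs, $Y=g_k^T(X-\bar x_k)$ with $X\sim\pi_k$. Thus $\mathbb EY=0$ and $\mathbb E|Y|=\sigma_k$.

LEMMA 3.2. *If a regular iteration executes Step 4, then $\Phi_{k+1}-\Phi_k\le-\delta\varepsilon^2\lambda^2$.*

PROOF. Use (7) with $\ell(x)=\eta g_k^T(x-\bar x_k)$. By (8) and (9), $\mathbb E_\nu\ell\le-\eta\varepsilon/16$. The test gives $\sigma_k\le2/\lambda$, so $\kappa\eta\sigma_k\le64\kappa\delta\le1/2$. By (A1),

$$
\ln\mathbb Ee^{-\eta Y}\le\sum_{j\ge2}(\kappa\eta\sigma_k)^j\le\frac{8\kappa^2\eta^2}{\lambda^2}=\frac{\eta\varepsilon}{32}.
$$

The total change is at most $-\eta\varepsilon/32=-\delta\varepsilon^2\lambda^2$. $\square$

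LEMMA 3.3. *If a regular iteration executes Step 5, then the expectation of $\Phi_{k+1}-\Phi_k$ over $\hat g_k$ is at most $-\delta$.*

PROOF. We drop the index of $g_k$ and $\hat g_k$, and use (7) with

$$
\ell(x)=\frac{\lambda^2}2\big(\hat g^T(x-x_k)\big)_+^2+\frac\delta2\sum_i|\hat g_i|x_i^2 .
$$

Let $Z\sim\nu$ be independent of $\hat g$. By (8),

$$
\hat g^T(Z-x_k)\le(\hat g-g)^T(x^\circ-x_k)+\hat g^T(Z-x^\circ).
$$

The two terms on the right are uncorrelated. Their second moments are at most $4/s$, by (6), and $1/s$, respectively. Hence

$$
\mathbb E\,\mathbb E_\nu\ell\le\frac{5\lambda^2}{2s}+\frac\delta2\Big(1+\frac1s\Big)\le2\delta .\tag{10}
$$

The function $H(u)=\exp(-u_+^2/2)$ is nonincreasing and 1-Lipschitz. By (9) and $\lambda\varepsilon\le1$,

$$
e^{-\ell(X)}\le H(\lambda Y-1/16)+\lambda\,|(\hat g-g)^T(X-\bar x_k)| .
$$

Each coordinate of $X$ has variance at most one by (A2). So (6) bounds the expectation of the last term by $\lambda/\sqrt s=\delta$.

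We have $\mathbb EY_+=\sigma_k/2$, and $\mathbb EY^2\le2\kappa^2\sigma_k^2$ by (A1). The Paley–Zygmund inequality gives

$$
\mathbb P(Y\ge\sigma_k/4)\ge1/(32\kappa^2)=2^8\delta .
$$

The test gives $\sigma_k\ge1/\lambda$, so on this event $H(\lambda Y-1/16)\le H(3/16)\le1-2^{-6}$. Using $\ln u\le u-1$, we get

$$
\mathbb E\ln\mathbb E_{\pi_k}e^{-\ell}\le-4\delta+\delta .
$$

Adding (10) completes the proof. $\square$

THEOREM 3.4. *Let $n\ge1$ and $0<\varepsilon\le1/2$. For every admissible $f$, Algorithm 2.1, implemented as in Lemma 2.2, returns a point with $f(x)\le f^*+\varepsilon$ with probability at least $2/3$. Consequently, there is an absolute constant $m_0$ such that*

$$
T_p(n,\varepsilon,m)\le Cn\Big(\ln\frac1\varepsilon+\frac{\ln^2m}{m\varepsilon^2}\Big)\qquad\text{for all }m\ge m_0 .
$$

PROOF. Let $I_k$ be the indicator that iterations $1,\dots,k$ are all executed and regular. Both $I_k$ and $I_kt_k$ are determined before $\hat g_k$ is drawn. Lemmas 3.2 and 3.3 give

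$$
\mathbb E\big[I_k(\Phi_{k+1}-\Phi_k+\delta t_k)\big]\le0 .
$$

Summing over $k$ and using $\Phi_k\ge0$, we obtain $\mathbb E\sum_kI_kt_k\le\Phi_1/\delta\le\Gamma/4$.

If all executed iterations are regular, the algorithm stops at Step 6 with $\sum_kI_kt_k\ge\Gamma$. By Markov's inequality, this has probability at most $1/4$. So with probability at least $1-1/4-1/12=2/3$, some trial point has $f(x_k)\le f^*+\varepsilon/2$. The returned point then has value at most $f^*+\varepsilon$.

Given $m\ge m_0$, take the largest integer $\lambda\le1/\varepsilon$ for which the storage bound of Lemma 2.1 is at most $mn$. Then $\lambda^2\le m$, and either $\lambda=\lfloor1/\varepsilon\rfloor$ or $\lambda^2\ge cm/\ln m$. The evaluation bound of Lemma 2.1 gives the first term in the first case and the second term in the second. $\square$

## 4 Lower Bounds

The functions constructed below force a method to multiply a sparse random matrix by $N$ new vectors, one after another. The matrix is too large by a constant factor to be stored, and each product turns out to cost order $n$ evaluations. We treat the convex and pseudoconvex cases together.

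Throughout this section, $n\ge\varepsilon^{-5}$ and $\Lambda\ge\Lambda_0$, where $\Lambda_0$ is a sufficiently large absolute constant. In particular, $n$ is large. The symbol $o(1)$ denotes a quantity tending to zero as $n\to\infty$, uniformly in the other parameters.

### 4.1 Hard functions

Let $d=\lfloor n/2\rfloor$ and write $x=(y,z)$ with $y,z\in\mathbb R^d$. If $n$ is odd, the last variable is unused. On $\mathbb R^d$ we use the inner product $\langle a,b\rangle=a^Tb/d$ and the corresponding norm $|a|\le\|a\|_\infty$.

Let $r=96m$. Let $\rho\le1/8$ be a small absolute constant, fixed in Lemma 4.3. For an integer $N\ge2$, put

$$
\alpha=(8\ln N)^{-1/2},\qquad
\theta=\begin{cases}\alpha/(16N^{3/2})&\text{in the convex case,}\\ \alpha/(4N^{1/2})&\text{in the pseudoconvex case,}\end{cases}
$$

$$
\tau=\rho\theta,\qquad\gamma=\frac{\tau}{8\sqrt N},\qquad\beta=\frac\rho{8N}.
$$

Choose $N$ as large as possible subject to

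$$
\tau\ge8\varepsilon\sqrt r .\tag{11}
$$

In the convex and pseudoconvex cases, respectively, this gives

$$
N\ge c(\Lambda/\ln\Lambda)^{1/3}\qquad\text{and}\qquad N\ge c\Lambda/\ln\Lambda .\tag{12}
$$

We also have $m\le\varepsilon^{-2}\le n^{2/5}$, and (11) implies $N\le\varepsilon^{-2}$ and $\gamma\ge\varepsilon^2$. Hence $4r\le\sqrt d$. Moreover, for a standard Gaussian vector $v\in\mathbb R^d$ and a fixed $w$ with $|w|\le1$,

$$
\mathbb P(|\langle w,v\rangle|>\gamma)\le e^{-d\gamma^2/2}\le\exp(-n^{1/5}/6).\tag{13}
$$

Let $A$ be a $d\times d$ matrix with independent rows $a_i^T$. Each row has $r$ nonzero entries $\pm r^{-1/2}$, with a uniformly random support and independent uniform signs. Let $v_1,\dots,v_N$ be independent standard Gaussian vectors, independent of $A$. For $1\le t\le N$, define

$$
W_t(y)=\max\{\langle w,y\rangle:\ |w|\le1,\ |\langle w,v_j\rangle|\le\gamma\text{ for }j\le t\},
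$$

and let $w_t(y)$ be the maximizer of least norm. By convex duality,

$$
W_t(y)=\min_{b\in\mathbb R^t}\Big\{\Big|y-\sum_{j\le t}b_jv_j\Big|+\gamma\|b\|_1\Big\}.\tag{14}
$$

In the convex case, let $\chi=0$. In the pseudoconvex case, let $\chi$ be the $C^1$ function that vanishes on $[-\theta,\infty)$ and has $\chi'(u)=\frac12\min\{1,(-\theta-u)/\theta\}$ for $u<-\theta$. Then $\chi(-2\theta)=-\theta/4$. In both cases, put

$$
\phi_t(u)=\beta(u-3t\theta)+\chi(u),
$$

so that $0<\phi_t'\le1$. Finally, define

$$
F_t(y,z)=\max\Big\{\|z-Ay\|_\infty-\tau,\ \ W_t(y)-\tau,\ \ \max_{j\le t}\phi_j(\langle v_j,y\rangle)\Big\},\qquad f=\frac{F_N}{2\sqrt r}.
$$

We order the pieces of $F_t$ as follows: first the affine pieces $\pm(z_i-a_i^Ty)-\tau$, then $W_t-\tau$, and then the pieces with $\phi_1,\dots,\phi_t$. The oracle $\mathcal O_t$ returns the value of $F_t$ and the gradient of the first active piece, both divided by $2\sqrt r$. For the piece $W_t-\tau$, it uses the subgradient $(w_t(y)/d,0)$.

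LEMMA 4.1. *With probability at least $9/10$, the function $f$ is admissible, $\mathcal O_N$ returns subgradients of $f$, and $\min_{\mathcal F}F_N\le-3\tau/4$. In the convex case, $f$ is convex.*

PROOF. Every piece is convex or continuously differentiable. So $\partial F_N(x)$ is the convex hull of the subdifferentials of the active pieces [12, Proposition 2.3.12]. Every piece satisfies (2). If $F_N(x')<F_N(x)$, then every piece active at $x$ is smaller at $x'$, and therefore $F_N$ satisfies (2). In the convex case, all pieces are convex.

Let $\bar v=N^{-1/2}\sum_tv_t$, which is a standard Gaussian vector. By concentration of the Gaussian norm, and by (13) applied conditionally on $v_t$, with probability $1-o(1)$ we have

$$
\tfrac34\le|v_t|^2\le4,\qquad\langle v_t,\bar v\rangle\ge\frac3{4\sqrt N}-2\gamma\qquad\text{for all }t.\tag{15}
$$

Since $\|a_i\|_1=\sqrt r$, all pieces are then $2\sqrt r$-Lipschitz in the maximum norm. Also $-\tau\le F_N(0)\le0$. Thus $f$ is admissible.

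To find a good feasible point, we project $\bar v$ onto a symmetric convex set, as in [26]. Fix $A$ and let

$$
K=\{u:\ \|u\|_\infty\le1/\alpha,\ \|Au\|_\infty\le1/\alpha\}.
$$

This is an intersection of $2d$ symmetric slabs, each of Gaussian measure at least $1-e^{-1/(2\alpha^2)}=1-N^{-4}$. By (A3), $K$ has measure at least $\exp(-4dN^{-4})$. By (A4) and Jensen's inequality,

$$
\mathbb E\min_{u\in K}|u-\bar v|^2\le16N^{-4}.
$$

So with probability at least $19/20$, there is $u\in K$ with $|u-\bar v|\le18N^{-2}$. Put $y^*=-\alpha u$ and $z^*=Ay^*$. This point is feasible, and $|y^*+\alpha\bar v|\le\tau/8$ because $N$ is large.

By (14), $W_N(y^*)\le\tau/8+\gamma\alpha\sqrt N\le\tau/4$. By (15),

$$
\langle v_t,y^*\rangle\le-\frac{3\alpha}{4\sqrt N}+2\alpha\gamma+\frac\tau4\le-\frac\alpha{2\sqrt N}.
$$

In the convex case, $\phi_t(\langle v_t,y^*\rangle)\le-\beta\alpha/(2\sqrt N)=-\tau$. In the pseudoconvex case, $\phi_t(\langle v_t,y^*\rangle)\le\chi(-2\theta)\le-\tau$. Hence $F_N(y^*,z^*)\le-3\tau/4$. $\square$

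### 4.2 Stages

Fix a method with storage $m$ and $T\le Nd/16$ evaluations, and fix its random seed. Note that $T+1\le n^2$. We say that a point $(y,z)\in\mathcal F$ *passes stage $t$* if

$$
\|z-Ay\|_\infty\le\tau,\qquad W_t(y)\le\tau,\qquad\langle v_t,y\rangle\le-\theta .
$$

The *staged run* of the method starts in stage $1$. Suppose that the method produces $x_k$, $k\le T+1$, in stage $t$.

- If $x_k$ passes stage $t$, then stage $t+1$ begins and the same point is examined again. If $t=N$, the run stops instead and is called *complete*.
- Otherwise, $x_k$ is *handled in stage $t$*. If $k\le T$, the answer is given by $\mathcal O_t$.

Up to the end of stage $t$, the staged run depends only on $A,v_1,\dots,v_t$.

LEMMA 4.2. *With probability $1-o(1)$, every point $x_k$ handled in a stage $t$ satisfies $\mathcal O_t(x_k)=\mathcal O_N(x_k)$ and $F_N(x_k)>-\tau/2$.*

PROOF. Apply (13) conditionally on $A,v_1,\dots,v_t$, and take a union bound over $k$, $t$ and $j>t$. With probability $1-o(1)$, every point $(y,z)$ handled in stage $t$ satisfies

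$$
|\langle v_j,y\rangle|\le\gamma,\qquad|\langle v_j,w_t(y)\rangle|\le\gamma\qquad\text{for all }j>t .
$$

Then $w_t(y)$ is feasible in the problem defining $W_N(y)$, whose feasible set is contained in that of $W_t(y)$. Hence $W_N(y)=W_t(y)$ and $w_N(y)=w_t(y)$.

Since the point does not pass stage $t$,

$$
F_t(y,z)>\phi_t(-\theta)=-(3t+1)\beta\theta\ge-\tau/2 .
$$

For $j>t$, we have $\phi_j(\langle v_j,y\rangle)\le\phi_j(\theta)\le-(3t+2)\beta\theta$. So none of the later pieces is active. $\square$

### 4.3 The cost of one stage

Fix $t$ and $v_1,\dots,v_{t-1}$, and let $E_0$ be the span of these vectors. We write $P_E$ for the orthogonal projection onto a subspace $E$.

Call $v$ *typical* if $|v|\le2$ and $|P_{E_0}v|\le\theta/4$. Applying (13) to an orthonormal basis of $E_0$, and using $\gamma\sqrt N\le\theta/4$, we see that $v_t$ is typical with probability $1-o(1/n)$.

Call a possible value of $A$ *tame* if the fourth powers of its singular values sum to at most $40d$. The expectation of this sum is $\sum_{i,j}\mathbb E(a_i^Ta_j)^2\le2d$. Hence $A$ is tame with probability at least $19/20$.

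Put $p=\lfloor d/16\rfloor$. A *label* $\ell$ consists of

- a time $k$ and a state $\mu$;
- an integer $j$ with $0\le j\le p$ and $k+j\le T+1$;
- a set $S$ of $p$ row indices, together with possible values of the rows $a_i$, $i\in S$.

Given $\ell$ and $v$, start the method at time $k$ in state $\mu$. Answer $j$ queries with the oracle obtained from $\mathcal O_t$ by setting $v_t=v$, deleting the affine pieces with $i\notin S$, and taking the remaining rows from $\ell$. Denote the next point produced by $x_\ell(v)$. This point does not depend on $A$.

Let $V(\ell,A)$ be the set of typical $v$ for which $x_\ell(v)$ passes stage $t$ when the matrix is $A$ and $v_t=v$. We say that $\ell$ *exposes* $A$ if $V(\ell,A)$ has Gaussian measure at least $e^{-2d}$.

LEMMA 4.3. *The constant $\rho$ can be chosen so that the following holds. If $A,A'$ are tame and $\|A-A'\|_F^2\ge d/2$, then $V(\ell,A)\cap V(\ell,A')$ has Gaussian measure at most $e^{-5d}$ for every label $\ell$.*

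PROOF. Let $D=A-A'$. By the triangle inequality for the Schatten 4-norm, the fourth powers of the singular values of $D$ sum to at most $640d$. The squares of those singular values that are at least $1/2$ sum to at least $d/4$. By the Cauchy–Schwarz inequality, there are at least $2^{-14}d$ such singular values. Let $E$ be the intersection of $E_0^\perp$ with the span of the corresponding right singular vectors. Then

$$
h=\dim E\ge2^{-14}d-N\ge2^{-15}d .
$$

Let $v$ belong to both sets, and write $x_\ell(v)=(y,z)$. Then $|Dy|\le2\tau$, so $|P_Ey|\le4\tau$. By (14), we can write $y=y_0+bv+e$ with $y_0\in E_0$ and $|e|\le\tau$.

Put $v'=v-P_{E_0}v$. Since $|y|\le1$ and $v$ is typical, $\langle v',y\rangle\le-3\theta/4$. Thus

$$
b|v'|^2=\langle v',y\rangle-\langle v',e\rangle\le-3\theta/4+2\tau\le-\theta/2,
$$

and $|b|\ge\theta/8$. From $P_Ey=bP_Ev+P_Ee$ we obtain $|P_Ev|\le40\rho$.

The subspace $E$ does not depend on $v$. For a standard Gaussian $v$, the variable $d|P_Ev|^2$ is chi-squared with $h$ degrees of freedom. Such a variable is at most $uh$, where $u\le1$, with probability at most $(eu)^{h/2}$. For small $\rho$, the required measure is therefore at most

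$$
(1600\cdot2^{15}e\rho^2)^{2^{-16}d}\le e^{-5d}.\qquad\square
$$

LEMMA 4.4. *The probability that $A$ is tame and is exposed by some label is at most $e^{-d}$.*

PROOF. Fix $\ell$. Take a maximal family of tame matrices exposed by $\ell$ whose pairwise squared Frobenius distances are at least $d/2$. Suppose that it contains $J=\lceil2e^{2d}\rceil$ matrices. By Lemma 4.3 and Bonferroni's inequality, the union of their sets $V(\ell,\cdot)$ would have measure at least

$$
Je^{-2d}-\tfrac12J^2e^{-5d}>1 .
$$

So the family has at most $3e^{2d}$ members. By maximality, every tame matrix exposed by $\ell$ is at squared distance less than $d/2$ from one of them.

Fix a member $A'$. Each nonzero entry of $A$ outside the support of $A'$ contributes $1/r$ to $\|A-A'\|_F^2$. So if $\|A-A'\|_F^2<d/2$, the two supports share at least $rd/2$ positions. A given set of $rd/2$ positions lies in the support of $A$ with probability at most $(r/d)^{rd/2}$. Since $4r\le\sqrt d$,

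$$
\mathbb P\big(\|A-A'\|_F^2<d/2\big)\le2^{rd}(r/d)^{rd/2}\le d^{-rd/4}.
$$

We now count the labels. Since $n\le3d$ and $\omega\le2\log_2d$, there are at most $2^{mn\omega}\le d^{rd/16}$ states. There are at most $(p+1)2^d\le e^d$ pairs $(j,S)$, and at most $(2d)^{rp}\le d^{rd/8}$ choices of the rows. The probability in question is thus at most

$$
n^2\cdot d^{rd/16}\cdot e^d\cdot d^{rd/8}\cdot3e^{2d}\cdot d^{-rd/4}=3n^2e^{3d}d^{-rd/16}\le e^{-d}.\qquad\square
$$

LEMMA 4.5. *The probability that $A$ is tame and the staged run is complete is $o(1)$.*

PROOF. Condition on $v_1,\dots,v_{t-1}$ and on a matrix $A$ that is not exposed by any label. These data determine whether stage $t$ begins. If it does, they also determine its starting time $k$ and state $\mu$.

Suppose that the stage is passed after $j\le p$ answers. Choose a set $S$ of size $p$ containing all rows returned in these answers. Deleting pieces that are not returned changes neither the value nor the first active piece. Hence $x_{k+j}=x_\ell(v_t)$ for the label $\ell$ formed from $k,\mu,j,S$ and the true rows of $A$. If $v_t$ is typical, then $v_t\in V(\ell,A)$.

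Under our conditioning, only $j$ and $S$ can vary, so at most $e^d$ labels can occur. The probability that $v_t$ is typical and stage $t$ is passed after at most $p$ answers is therefore at most $e^de^{-2d}=e^{-d}$.

Add the probabilities from Lemma 4.4 and the probability that $v_t$ is not typical, and sum over $t$. Except on an event of probability $o(1)$, if $A$ is tame, every stage that is passed takes at least $p+1$ evaluations. A complete run would then need $N(p+1)>Nd/16\ge T$ evaluations, which is impossible. $\square$

THEOREM 4.6. *There are absolute constants $c,\Lambda_0>0$ such that, if $m\ge1$, $n\ge\varepsilon^{-5}$ and $\Lambda=1/(m\varepsilon^2)\ge\Lambda_0$, then*

$$
T_c(n,\varepsilon,m)\ge cn\Big(\frac\Lambda{\ln\Lambda}\Big)^{1/3},\qquad T_p(n,\varepsilon,m)\ge cn\frac\Lambda{\ln\Lambda}.
$$

PROOF. Consider a method with $T\le Nd/16$ and a fixed seed. With probability at least $9/10-1/20-o(1)\ge3/4$, the conclusions of Lemmas 4.1 and 4.2 hold and the staged run is not complete. The staged run then coincides with the actual run on $f$, and the output is handled in some stage. By (11),

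$$
f(x_{T+1})-f^*>\frac{3\tau/4-\tau/2}{2\sqrt r}\ge\varepsilon .
$$

Averaging over the seed, we find an admissible $f$, convex in the convex case, on which the method fails with probability at least $3/4$. So more than $Nd/16$ evaluations are necessary, and (12) completes the proof. $\square$

THEOREM 4.7. *There are absolute constants $\varepsilon_0,m_0>0$ such that the following statements hold for all $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-5}$.*

*(i) The bounds (3) and (4) hold for every $m\ge m_0$.*

*(ii) With storage $m=O(\varepsilon^{-2}\ln(1/\varepsilon))$, Algorithm 2.1 minimizes every admissible function to accuracy $\varepsilon$, with probability at least $2/3$, in $O(n\ln(1/\varepsilon))$ evaluations. It uses $O(n\varepsilon^{-8}\ln^2n)$ expected operations per evaluation.*

*(iii) If $T_c(n,\varepsilon,m)\le Kn\ln(1/\varepsilon)$ for some $K\ge1$, then $m\ge cK^{-3}\varepsilon^{-2}/\ln^4(1/\varepsilon)$.*

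PROOF. The upper bound in (i) is Theorem 3.4. For every $m\ge1$, the lower bounds in (3) and (4) follow from Theorem 4.6 and the bound $T_c\ge cn\ln(1/\varepsilon)$ of [9]. The latter alone suffices when $\Lambda<\Lambda_0$.

Statement (ii) follows from Theorem 3.4 and Lemmas 2.1 and 2.2 with $\lambda=\lfloor1/\varepsilon\rfloor$.

For (iii), the lower bound in (4) gives $\Lambda/\ln(2+\Lambda)\le CK^3\ln^3(1/\varepsilon)$. Since $\ln(2+\Lambda)\le3\ln(1/\varepsilon)$, the claim follows. $\square$

## 5 Conclusions

We have located, up to powers of $\ln(1/\varepsilon)$, the storage at which large convex and pseudoconvex box constrained problems can be solved with the optimal order of evaluations. It is the room taken by about $\varepsilon^{-2}$ vectors, however large $n$ is. For fixed accuracy, linear storage, nearly linear work per iteration and the optimal order of evaluations can therefore be had together.

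With less storage, a loss is unavoidable. For $n\ge\varepsilon^{-5}$, any method that evaluates only feasible points and keeps a bounded number of vectors of $O(\log n)$-bit entries needs at least order $n/(\varepsilon^2\ln(1/\varepsilon))$ evaluations on some pseudoconvex problem. No choice of projection, aggregation or variable metric update changes this.

The results have clear limits. For convex functions below the threshold, the exponent of $\Lambda$ is only shown to lie between $1/3$ and $1$. The upper bound uses randomization, and it does not cover general locally Lipschitz functions. The constants in Algorithm 2.1 are far too large for direct use, and no numerical experiments have been made. The analysis does suggest that a bundle of many sparse cuts, kept alongside the aggregate, may be a better use of storage than a few dense vectors.

## Appendix

The following known results are used above.

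**(A1)** (Borell's lemma [8].) There is an absolute integer $\kappa\ge1$ with the following property. If $X$ has a log-concave density on $\mathbb R^n$ and $Y=g^T(X-\mathbb EX)$, then $\mathbb E|Y|^j\le j!\,(\kappa\,\mathbb E|Y|)^j$ for all integers $j\ge1$.

**(A2)** (See [19].) Let $X$ have density proportional to $e^{-U}$, where $U(x)-\|x\|_2^2/2$ is convex. If $h$ is 1-Lipschitz in the Euclidean norm, then $\mathbb Ee^{u(h(X)-\mathbb Eh(X))}\le e^{u^2/2}$ for all $u\in\mathbb R$. In particular, $\operatorname{Var}h(X)\le1$.

**(A3)** (Šidák [27].) The standard Gaussian measure of an intersection of finitely many slabs $\{u:|a^Tu|\le b\}$ is at least the product of their measures.

**(A4)** (Maurey [21].) If $G$ is a standard Gaussian vector, $K$ is a Borel set, and $\operatorname{dist}$ is the Euclidean distance, then $\mathbb E\exp(\operatorname{dist}(G,K)^2/4)\le1/\mathbb P(G\in K)$.

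**(A5)** (Ascolani, Lavenant and Zanella [1].) Let $\pi$ have density proportional to $e^{-U}$ on $\mathbb R^n$, where $U$ is 1-strongly convex with an $L$-Lipschitz gradient. Let $P$ be the Gibbs sampler that resamples a uniformly chosen coordinate from its conditional distribution under $\pi$. Then, for every distribution $\nu$,
$$\mathrm{KL}(\nu P\|\pi)\le\Big(1-\frac1{Ln}\Big)\mathrm{KL}(\nu\|\pi).$$
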